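# A Proof of the Two-Wave Scaling Law for Polynomially Long Spatially Coupled LDPC Chains Over the Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the Erlang scaling law that Sokolovskii, Brännström, and Graell i Amat proposed for terminated spatially coupled low-density parity-check codes over the binary erasure channel. The result holds for the Olmos–Urbanke ensembles with degrees $3\le d_{\mathsf v}<d_{\mathsf c}$, $N\to\infty$ bits per position, and $L=N^{\tau}$ positions with $0<\tau<d_{\mathsf v}-2$. It covers the waterfall region, where the gap to the threshold $\epsilon^*$ is of order $\sqrt{\ln N/N}$. Up to a factor $1+o(1)$ and an additive error-floor term, the frame error rate is $1-(1+Lp)e^{-Lp}$, where $p$ is the rate at which a single decoding wave stalls. The bit error rate obeys a corresponding law. We express the exponent of $p$ through fixed points of density evolution, which places the waterfall at distance $(\alpha+o(1))\sqrt{2\ln L/N}$ from $\epsilon^*$ for an explicit $\alpha$. If $\epsilon^*$ is not exactly the maximum a posteriori threshold, we also obtain the prefactor of $p$, and it differs from the Ornstein–Uhlenbeck prediction.

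## I. Introduction

Spatially coupled low-density parity-check (SC-LDPC) codes [1], [2] owe their popularity to threshold saturation: coupling raises the belief propagation (BP) threshold of an ensemble essentially to its maximum a posteriori (MAP) threshold. For large coupling widths this is a theorem, both on the binary erasure channel (BEC) [3] and on general binary symmetric memoryless channels [4].

A threshold does not give the error rate at a given length. For uncoupled codes over the BEC, this is supplied by the scaling law of Amraoui *et al.* [5], which rests on the peeling decoder [6]. Its main parameter is known in closed form [7], and a refined version was proved for Poisson ensembles in [8]. In these results, decoding can fail only near isolated critical times.

In a long coupled chain, decoding can fail anywhere along the way. Olmos and Urbanke [9] therefore modeled the number of degree-one check nodes (CNs) as an Ornstein–Uhlenbeck process, which leads to an exponential failure time. Sokolovskii, Brännström, and Graell i Amat [10] observed that a terminated chain carries two decoding waves and fails only if both stall. They postulated two independent Ornstein–Uhlenbeck processes and obtained an Erlang law that fits simulations closely. This model now underlies predictions for window decoding [11], doping [12], and a limited number of iterations [13]; see the survey [14]. To our knowledge, none of these laws has been proved. The finite-size estimates for coupled hypergraphs in [15] are also heuristic.

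In this paper, we prove the Erlang law of [10] for the frame error rate (FER) and the bit error rate (BER). We treat the ensemble of [9] with $3\le d_{\mathsf v}<d_{\mathsf c}$, in the waterfall region, for $N\to\infty$ and $L=N^\tau$ with $0<\tau<d_{\mathsf v}-2$. No diffusion model or independence of the waves is assumed. We also derive the exponent of the stall rate from density evolution, so that covariance evolution is not needed. Finally, if density evolution has only finitely many critical fronts up to shifts, we show that the stall rate is asymptotically a sum of Gaussian tails, one for each front. This condition holds unless the BP and MAP thresholds coincide exactly.

The proof borrows three general ideas: exposing half-edges as in the study of $k$-cores [16], the no-passing principle of depinning theory [17], and the blocking method of extreme value theory [18].

## II. Preliminaries

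We write $l=d_{\mathsf v}$ and $r=d_{\mathsf c}$, with $3\le l<r$ fixed. All chains are cut from one bi-infinite random graph. Each position holds $N$ variable nodes (VNs) and $M=lN/r$ CNs with $r$ sockets each. A VN at position $i$ has one half-edge at every position $u\in[i,i+l-1]$, in which case we write $i\sim u$ or $u\sim i$. The letter $i$ always denotes a VN position. Independently at each position, the $lN$ half-edges are matched uniformly to the $lN$ sockets. The VNs are erased independently with probability $\epsilon$.

In the *terminated* chain $[a,b]$, the VNs outside $[a,b]$ are known and the CNs in $[a,b+l-1]$ are used. In the *truncated* chain $[a,b]$, only the CNs in $[a,b]$ are used. For every schedule, the peeling decoder stops at the *residual set*, i.e., the largest set of erased VNs of the chain in which no used CN has exactly one neighbor. The terminated chain $[1,L]$ is the ensemble of [9], [10]. We denote its FER and BER, without expurgation, by $P_{\mathsf f}$ and $P_{\mathsf b}$.

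Density evolution is the map $F_\epsilon$ on $[0,1]^{\mathbb Z}$ given by

$$F_{\epsilon,u}(y)=g(f_u(y)),\qquad f_u(y)=\frac{\epsilon}{l}\sum_{i\sim u}\ \prod_{k\sim i,\,k\ne u}y_k,\qquad g(x)=1-(1-x)^{r-1}.$$

It is monotone and commutes with shifts and reflections. We call $y$ a *subsolution* if $y\le F_\epsilon(y)$. The limit of the BP thresholds as $L\to\infty$ is

$$\epsilon^*=\inf\{\epsilon:\ F_\epsilon\text{ has a nonzero finitely supported subsolution}\},\tag{1}$$

and $\epsilon^*\le l/r<1$ by the capacity bound. Unless stated otherwise, $F$, $f$, and subsolutions refer to $\epsilon^*$.

Let $\bar y$ be the largest fixed point of $\bar F(s)=g(\epsilon^*s^{l-1})$, and put $\bar v=\epsilon^*\bar y^{\,l}$. By the area characterization of the MAP threshold of the regular ensemble [19], $\epsilon^*=\epsilon_{\mathsf{MAP}}$ if and only if

$$l\int_0^{\bar y}g^{-1}(s)\,\mathrm ds=\bar v.\tag{2}$$

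### A. The Scaling Laws in [9] and [10]

Let $Q$ be the standard Gaussian tail, and let $z$ be a suitable multiple of $\sqrt N(\epsilon^*-\epsilon)$. Both models assign the decoding process a mean lifetime proportional to $\int_0^z(1-Q(s))e^{s^2/2}\,\mathrm ds$. If $\lambda$ is the duration of the steady state divided by this lifetime, then for large $z$

$$\lambda\asymp L\,z\,e^{-z^2/2}.\tag{3}$$

The predicted FER is $1-e^{-\lambda}$ in [9], and in [10] it is

$$G(\lambda)\triangleq1-(1+\lambda)e^{-\lambda}.$$

The constants are estimated by mean and covariance evolution or by simulation.

### B. Conventions and Martingale Bounds

We set

$$\delta=\epsilon^*-\epsilon,\qquad \Delta=\sqrt{\ln N/N},\qquad R=\lceil\ln^2N\rceil,\qquad K=R^2.$$

The letters $c,C$ denote positive constants independent of $N$. An event is *negligible* if its probability is $O(N^{-10l})$. All chains have length at most $N^l$, so negligible events can be discarded even after a union bound over pairs of positions.

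Let $\mathcal X$ be a martingale started at zero, with increments bounded by $b$ and predictable variation $\langle\mathcal X\rangle$. We use two facts.

1. *Freedman's inequality* [20]. The probability that $\mathcal X\ge s$ and $\langle\mathcal X\rangle\le v$ at some time is at most $\exp(-s^2/(2v+2bs/3))$.
2. *Gaussian tails* [21, Thms. 2.1 and 2.2]. If $b\le N^{-1/3}$ and $|\langle\mathcal X\rangle-1|\le N^{-2/3}$ almost surely at the final time, then the final value satisfies
$$\Pr(\mathcal X>z)=(1+o(1))Q(z)\quad\text{uniformly for }0\le z\le\ln N.\tag{4}$$

## III. Scaling Law

### A. The Scaling Parameter

A *critical front* is a nonzero fixed point $\phi$ of $F$ with $\phi_u\to0$ as $u\to-\infty$. Section IV shows that critical fronts exist. It also shows that the Jacobian $J$ of $F$ at $\phi$ has a unique positive eigenvector $\dot\phi$ with eigenvalue $1$ and unit $\ell^2$ norm. Define

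$$\xi_u=f_u(\phi),\qquad e_u=\xi_u\phi_u,\qquad v_i=\epsilon^*\prod_{k\sim i}\phi_k,$$

and their derivatives in the direction $\dot\phi$,

$$\dot\xi_u=\frac{\dot\phi_u}{g'(\xi_u)},\qquad \dot e_u=\dot\xi_u\phi_u+\xi_u\dot\phi_u,\qquad \dot v_i=v_i\sum_{k\sim i}\frac{\dot\phi_k}{\phi_k}.$$

Let $D_\phi=\sum_i\dot v_i/\epsilon^*$ and

$$\sigma_\phi^2=\sum_i\dot v_i^2\Big(\frac1{v_i}-1\Big)+l\sum_u\dot\xi_u^2\Big(r-1+\frac{\phi_u}{\xi_u}-r\phi_u^2\Big)-l\sum_u\dot e_u^2\Big(\frac1{e_u}-1\Big).\tag{5}$$

The scaling parameter is

$$\alpha=\max_\phi\alpha_\phi,\qquad \alpha_\phi=\sigma_\phi/D_\phi.$$

We prove below that the series converge, that $\sigma_\phi^2>0$, and that the maximum is attained.

As a check, evaluate these expressions for a single position at the critical point $(\epsilon,\xi,\phi)$ of the uncoupled ensemble. They reduce to $\alpha^2=\epsilon^2\frac{l-1}{l}(1/\xi-1/\phi)$. For the $(3,6)$ ensemble this gives $\alpha\approx0.560$, as does the formula in [7].

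### B. Frame and Bit Error Rates

Let $P_{\mathsf{tr}}(n)$ be the probability that the residual set of the truncated chain $[1,n+4R]$ meets $[1,n]$. The *stall rate* of a single wave is

$$p\triangleq P_{\mathsf{tr}}(K)/K,$$

which does not depend on $L$. We let $N\to\infty$ along any sequence with

$$L=N^{\tau+o(1)},\qquad \delta=(1+o(1))\,\alpha\sqrt{2\kappa\ln N/N},\qquad \tau,\kappa\in(0,l-2).\tag{6}$$

**Theorem 1.** *Assume (6) and let $\lambda=Lp$. For every fixed $\gamma>0$,*

$$\begin{aligned}
P_{\mathsf{tr}}(L)&=(1+o(1))\big(1-e^{-\lambda}\big),\\
P_{\mathsf f}&=(1+o(1))\big(1-(1+\lambda)e^{-\lambda}\big)+O(LN^{2-l+\gamma}),\\
P_{\mathsf b}&=(1+o(1))\,\bar v\Big(1-\frac2\lambda+\Big(1+\frac2\lambda\Big)e^{-\lambda}\Big)+O(LN^{2-l+\gamma}).
\end{aligned}$$

The additive term bounds the error floor. The BER expression is that of [10] for a steady state that lasts $\bar vL$ and ends at $\epsilon L$.

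**Theorem 2.** *Assume (6).*

*(a) The stall rate satisfies $p=\exp\big(-(1+o(1))N\delta^2/(2\alpha^2)\big)=N^{-\kappa+o(1)}$.*

*(b) Suppose that there are finitely many critical fronts up to shifts, as is the case whenever $\epsilon^*\ne\epsilon_{\mathsf{MAP}}$. Then, summing over one front from each shift class,*

$$p=(1+o(1))\sum_\phi Q\big(\sqrt N\,\delta/\alpha_\phi\big).$$

By Theorems 1 and 2(a), $P_{\mathsf f}\to1$ if $\kappa<\tau$ and $P_{\mathsf f}\to0$ if $\kappa>\tau$. The waterfall thus sits at $\delta\sim\alpha\sqrt{2\ln L/N}$. Moreover, $P_{\mathsf f}\sim\frac12P_{\mathsf{tr}}(L)^2$ for $\tau<\kappa<(\tau+l-2)/2$.

Under the condition of Theorem 2(b), $\lambda\asymp Lz^{-1}e^{-z^2/2}$ with $z=\sqrt N\delta/\alpha$. Hence no choice of constants makes (3) asymptotically exact. We do not prove that this condition holds. The evidence for it is the oscillation of density evolution reported in [3], [9]. Its amplitude is only about $10^{-7}$ for the $(3,6)$ ensemble, so (3) may well be the better approximation at practical lengths.

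## IV. Critical Fronts

Fix $\eta_0>0$ so small that $g(s^{l-1})\le s/2$ on $[0,2\eta_0]$. We are free to decrease $\eta_0$ later. Let $\mathcal F_0$ be the set of critical fronts with $\phi_{-1}\le\eta_0\le\phi_0$. The function

$$\Lambda(x)\triangleq\frac{xg'(x)}{g(x)}=\frac{r-1}{\sum_{j=0}^{r-2}(1-x)^{-j}}$$

is strictly decreasing. Consequently, $\ln\bar F(e^s)-s$ is strictly concave.

**Lemma 1.** *We have $\bar y>0$ and $\bar F'(\bar y)<1$. Every nonzero subsolution that vanishes at $-\infty$ is a critical front and increases strictly to $\bar y$. Distinct critical fronts are strictly ordered, and $\mathcal F_0$ is nonempty and compact in $\ell^\infty$.*

*Proof.* Take nonzero finitely supported subsolutions for parameters decreasing to $\epsilon^*$. By the choice of $\eta_0$, each has an entry of at least $\eta_0$. Shift the first such entry to position $0$ and pass to a pointwise limit. The limit is a nonzero subsolution bounded by $\eta_0$ on $u<0$, so it vanishes at $-\infty$.

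Let $y$ be any nonzero subsolution vanishing at $-\infty$. If $\bar F(s)\le s$ for all $s\le\sup y$, the inequality of arithmetic and geometric means gives

$$\epsilon^*y_u^l\le y_ug^{-1}(y_u)\le y_uf_u(y)\le\frac{\epsilon^*}{l^2}\sum_{i\sim u}\sum_{k\sim i}y_k^l.$$

Then $y^l$ is a bounded subharmonic function of a recurrent random walk and is constant, which is impossible. By concavity, $\bar F$ therefore has exactly two positive fixed points $\underline y<\bar y$, with $\bar F'(\bar y)<1$ and $\underline y<\sup y\le\bar y$.

The running maximum $\hat y_u=\sup_{k\le u}y_k$ is a nondecreasing subsolution. Suppose that it is not a fixed point. Choose $\eta_1>0$ and $\varrho<1$ such that $F_u$ is $\varrho$-Lipschitz in the maximum norm when its arguments all lie within $2\eta_1$ of $0$, or all lie within $2\eta_1$ of $\bar y$.

For $0<t<1$, the damped map $w\mapsto(1-t)w+tF(w)$ preserves nondecreasing subsolutions and every strict inequality $w_u<F_u(w)$. Each application spreads positivity one position to the left. Where $w$ is positive, it also spreads strictness to the adjacent positions.

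Iterate from $\hat y$ with $t=1/2$ until the limit at $+\infty$ exceeds $\bar y-\eta_1/2$. Choose a large $m$, and then apply a number of steps depending only on $m$, with $t$ very small. The result is a nondecreasing subsolution $w$ that vanishes at $-\infty$ and is strict on $[-m,m]$. It is within $\eta_1$ of $0$ on $u\le l-m$ and within $\eta_1$ of $\bar y$ on $u\ge m-l$.

Put $z_u=(\min(w_u,w_{n-u})-s)_+$, with $s$ small and then $n$ large. Near any $u\le n/2$ we have $z\ge w-s-o_n(1)$. For $|u|>m$ this gives $F_u(z)\ge w_u-\varrho s-o_n(1)$. For $|u|\le m$, strictness gives $F_u(z)\ge w_u$. By symmetry, $F(z)>z$ on the finite support of $z$. Hence $z$ remains a subsolution slightly below $\epsilon^*$, contradicting (1).

Thus $\hat y$ is a fixed point. It is positive and tends to $\bar y$. On positive sequences, $F_u$ increases strictly in $y_{u\pm1}$. Two ordered positive fixed points that agree at one position therefore agree everywhere. Comparing $\hat y$ with its shift shows that $\hat y$ increases strictly, so $y=\hat y$.

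The maximum of two fronts is a subsolution and hence a front, so it equals one of them. This proves the ordering. Finally, $\mathcal F_0$ is closed under pointwise limits and lies between two shifts of one front, so it is compact. ∎

The fixed-point equation gives

$$\phi_u\ge c\,\phi_{u+1}^{\,l-1},\qquad \phi_u\le\tfrac12\phi_{u+l-1}\ \text{ if }\phi_{u+l-1}\le\eta_0.\tag{7}$$

For bounded $h\ge0$, Taylor's formula gives

$$F\big((\phi-sh)_+\big)\ge\phi-sJh-O(s^2).\tag{8}$$

**Lemma 2.** *For every critical front, $1$ is a simple isolated eigenvalue of $J$ on $\ell^2$. Its right and left eigenvectors $\dot\phi$ and $\dot\xi$ are positive and decay exponentially, and $\dot\phi_u\le C\phi_{u+l-1}$. There is a bounded $\omega\ge1$ with $\omega_0=1$ and $\omega_u=1+(J\omega)_u$ for $u\ne0$. The series $\sigma_\phi^2$ and $D_\phi$ converge and are continuous on $\mathcal F_0$.*

*Proof.* We have $J_{uk}=g'(\xi_u)\partial_kf_u$, where $\partial_kf_u$ is symmetric and $g'(\xi_u)\asymp1$. So $J$ is similar to a symmetric, nonnegative, irreducible band matrix. Its row sums tend to $0$ and $\bar F'(\bar y)$ at the two ends, so its essential spectral radius is below $1$. Since $J^n$ has bandwidth $O(n)$, the spectral radius is the same on $\ell^2$ and $\ell^\infty$.

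If this radius exceeded $1$, a finite principal submatrix would have a Perron vector $h$ with eigenvalue above $1$. Then $\phi+sh$ would be a subsolution but not a fixed point for small $s$. If the radius were below $1$, the same would hold for $(\phi-sh)_+$ with $h=\sum_nJ^n\mathbf 1$, by (8). Both cases contradict Lemma 1. The radius is therefore $1$, and the Perron–Frobenius theorem gives $\dot\phi$. Symmetry gives the left eigenvector $\dot\xi$.

Since $l\ge3$, we have $J_{uk}\le C\phi_{u+l-1}$, which bounds $\dot\phi$ on the left. On the right, $\dot\phi_u\le\varrho\max_{|k-u|<l}\dot\phi_k$ for large $u$, which gives exponential decay.

Let $J^\circ$ be $J$ with row $0$ set to zero. Its spectral radius is below $1$, since otherwise the symmetrized quadratic form would have a maximizer vanishing at position $0$. Take $\omega=\sum_n(J^\circ)^n\mathbf 1$.

The definitions imply

$$le_u=\sum_{i\sim u}v_i,\qquad l\dot e_u=\sum_{i\sim u}\dot v_i,\qquad \sum_i\dot v_i=l\sum_u\xi_u\dot\phi_u.\tag{9}$$

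Since $\xi_u\le\phi_u\le r\xi_u$, we have $v_i\le l\phi_k^2$ for $k\sim i$. Hence

$$\dot v_i^2/v_i\le C\sum_{k\sim i}\dot\phi_k^2,\qquad \dot e_u^2/e_u\le C\dot\phi_u^2.\tag{10}$$

The decay bounds are uniform on $\mathcal F_0$, and the eigenvector of a simple isolated eigenvalue varies continuously. This proves the last claim. ∎

Near $\phi$, applying $F$ at all positions except $0$ is a contraction in the norm $\sup_u|z_u|/\omega_u$. For small $|t|$, there is thus a unique $\Phi(t)$ near $\phi$ with $\Phi_0=\phi_0+t$ and $\Phi_u=F_u(\Phi)$ for $u\ne0$. It lies in $[0,1]^{\mathbb Z}$, vanishes at $-\infty$, and is analytic in $t$ by the implicit function theorem. By Lemma 1,

$$\mu(t)\triangleq\Phi_0(t)-F_0(\Phi(t))\ge0,$$

with equality exactly when $\Phi(t)$ is a critical front.

**Lemma 3.** *If $\epsilon^*\ne\epsilon_{\mathsf{MAP}}$, then $\mathcal F_0$ is finite. If $\mathcal F_0$ is finite, then $\mu(t)\ge c|t|^{C}$ for small $|t|$, for every front.*

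*Proof.* By Lemma 1, a front is determined continuously by $\phi_0$, and the values $\phi_0$ form a closed subset of $(0,\bar y)$. Locally, this subset is the zero set of the analytic function $\mu$. Its accumulation points therefore form an open and closed set.

If $\mathcal F_0$ is infinite, all values in $(0,\bar y)$ occur, and the fronts form a smooth increasing curve. Integrate the last identity of (9) along this curve from a front to its shift. Both sums telescope, and we obtain (2). If $\mathcal F_0$ is finite, $\mu$ is not identically zero, and the bound follows from analyticity. ∎

The next lemma shows that one linear functional of a perturbation decides whether it can hold a front in place.

**Lemma 4.** *For every front $\phi$ there is $\rho_0>0$ with the following property. Let $y\in[0,1]^{\mathbb Z}$ and $t=y_0-\phi_0$, with $|t|\le\rho_0$, and let $\zeta_u=O(\Delta)$ for $|u|\le R$.*

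*(a) Suppose that $y\le F(y)+\zeta$ on $|u|\le R$ and $y\le\phi+\rho_0$ on $|u|\le R+l$. Then $y\le\phi+O(|t|+\Delta)$ on $|u|\le R/2$, and*

$$\sum_{|u|\le R}\dot\xi_u\zeta_u\ge\dot\xi_0\mu(t)-O\big(\Delta(|t|+\Delta)\big).$$

*(b) Suppose that $y\ge F(y)+\zeta$ and $y\ge\phi-\rho_0$ on the same ranges. Then this sum is at most $\dot\xi_0\mu(t)+O(\Delta(|t|+\Delta))$.*

*Proof.* For (a), let $z=y-\Phi(t)$, so that $z_0=0$. Let $s=O(\Delta)$ bound $|\zeta|$, and put $m_k=\max_{|u|\le k}(z_u)_+/\omega_u$. For $u\ne0$,

$$z_u\le F_u(\Phi+z_+)-F_u(\Phi)+s.$$

For small $\rho_0$, the definition of $\omega$ then gives $m_k\le(1-c)m_{k+l}+s$ for $k\le R$. Hence $z\le C\Delta$ on $|u|\le R/2$.

Put $z'=\max(z,-s\omega)$, which is $O(\Delta)$ on this range. We claim that for $|u|\le R/3$,

$$z'_u\le(Jz')_u+\zeta_u-\mu(t)\mathbf 1\{u=0\}+O\big(\Delta(|t|+\Delta)\big).$$

If $z'_u=z_u$, which includes $u=0$, use $F(y)\le F(\Phi+z')$ and linearize. Otherwise, $(Jz')_u\ge-s(J\omega)_u=z'_u+s$.

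Multiply by $\dot\xi_u$ and sum. Since $\dot\xi$ is a left eigenvector, the terms in $z'$ cancel up to $O(e^{-cR})=o(\Delta^2)$. For (b), reverse the inequalities and use $z'=\min(z,s\omega)$. ∎

## V. Decoding Process as Perturbed Density Evolution

In this section and in Section VI-A, we assume only that $0\le\delta=O(\Delta)$.

We reveal the erasures first and the graph during decoding. A VN of the chain is *alive* if it is erased and not yet recovered. An unrevealed half-edge of any other VN is *pending*, and a position without pending half-edges is *idle*. A *round* at a used position that is not idle has one or two steps.

1. A *V-step* reveals the socket of a pending half-edge.
2. If the CN of that socket is left with exactly one unrevealed socket, a *C-step* reveals the half-edge attached to it. Its VN is recovered if it was alive.

Each revealed partner is uniform among the unrevealed ones at that position. Rounds may be scheduled in any adapted order. When all used positions are idle, the alive VNs form the residual set.

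Let $n_u$ count the unrevealed edges at position $u$, and let $V_i$ count the alive VNs at position $i$. Let $M_{u,d}$ count the CNs at $u$ with $d$ unrevealed sockets. Put $S_u=\sum_{i\sim u}V_i$ and $T_{u,j}=\sum_d(d)_jM_{u,d}$, where $(d)_j$ is the falling factorial.

Each used position carries two *clocks* $x_u$ and $y_u$, both starting at $1$. A V-step at $u$ multiplies $x_u$ by the current value of $1-1/n_u$, and a C-step does the same to $y_u$. We set $y_u=1$ beyond a truncated end and $y_u=0$ at the other unused positions.

With $\nu_j=(-1)^j/(j-1)!$, we have $\sum_{j\ge2}\nu_j(d)_j=d\,\mathbf 1\{d\ge2\}$. Between rounds, therefore,

$$S_u\le n_u=lNx_uy_u=\sum_{j=2}^r\nu_jT_{u,j},\tag{11}$$

with $S_u=n_u$ exactly when $u$ is idle. Let $\tilde f$ and $\tilde F\le F$ denote density evolution with the VN positions outside the chain omitted.

**Lemma 5.** *Fix a schedule. Outside a negligible event, at all times between rounds and at all positions of the chain,*

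$$V_i=N\epsilon\prod_{k\sim i}y_k+O(N\Delta),\qquad M_{u,d}=M\binom rdx_u^d(1-x_u)^{r-d}+O(N\Delta)\quad(d\ge2),\tag{12}$$

$$y_u=g(x_u)+O(\Delta),\qquad y_u\ge\tilde F_{\epsilon,u}(y)-C\Delta.\tag{13}$$

*If $u$ is idle, then $y_u=\tilde F_{\epsilon,u}(y)+O(\Delta)$. The constants do not depend on $\delta/\Delta$.*

*Proof.* Let $A_t\ge0$ be a nonincreasing count with bounded jumps, $A_0\asymp N$, and $\mathbb E[A_{t+1}\mid\text{past}]=(1-q_t)A_t$. With $\Pi_t=\prod_{s<t}(1-q_s)$, we claim that

$$|A_t-A_0\Pi_t|\le CN\big(\Delta\sqrt{\Pi_t}+\Delta^2\big)\quad\text{for all }t,\tag{14}$$

except with a probability that is any prescribed negative power of $N$.

Fix $k$ with $2^{-k}\ge C'\Delta^2$, where $C'$ is large. Follow the martingale $A_t/\Pi_t$ while $\Pi_{t+1}\ge2^{-k}$, $q_t\le1/2$, and $A_t/\Pi_t\le2A_0$. Its increments are $O(2^k)$. Its conditional variances are $O(q_tA_t/\Pi_{t+1}^2)=O(N)(1/\Pi_{t+1}-1/\Pi_t)$, and they sum to $O(2^kN)$. By Freedman's inequality it deviates by $O(2^{k/2}N\Delta)$, so the third condition never binds.

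This proves (14) until $\Pi_t=O(\Delta^2)$ or $q_t>1/2$, and the latter forces $A_t=O(1)$. From then on, $A_t$ and $A_0\Pi_t$ remain $O(\ln N)$ by monotonicity.

For $A=V_i$, the product is $\Pi=\prod_{k\sim i}y_k$, and $A_0=\epsilon N+O(N\Delta)$. For $A=T_{u,j}$ with $j\ge2$, it is $\Pi_{u,j}=\prod(1-j/n_u)$, taken over the V-steps at $u$. While $n_u\ge2r$, we have $\Pi_{u,j}=x_u^j(1+O(1/n_u))$. Since $T_{u,j}=O(n_u)$, we obtain

$$T_{u,j}=M(r)_jx_u^j+O(N\Delta x_u+N\Delta^2).$$

This persists for $n_u<2r$, when both sides are $O(\ln N)$. The $M_{u,d}$ with $d\ge2$ are linear combinations of these $T_{u,j}$, so (12) follows.

Suppose that $x_u\ge C_0\Delta$, with $C_0$ large. Since $\sum_j\nu_jM(r)_jx^j=lNxg(x)$, equation (11) gives $y_u=g(x_u)+O(\Delta)$, and so $y_u\asymp x_u$. With $\tilde f$ taken at $\epsilon$, (14) gives

$$S_u/(lN)=y_u\tilde f_u+O\Big(\Delta\sqrt{y_u\tilde f_u}+\Delta^2\Big).$$

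Then $S_u\le lNx_uy_u$ implies $\tilde f_u=O(y_u)$, and hence $S_u/(lNy_u)=\tilde f_u+O(\Delta)$. The remaining claims follow from (11).

In this range $n_u\ge\ln N$, so one round cannot halve $x_u$. When $x_u$ leaves the range, $x_u$, $y_u$, and $\tilde f_u$ are therefore $O(\Delta)$, and they remain so. ∎

From now on, we work on the event of Lemma 5. As $\delta=O(\Delta)$, we may replace $\epsilon$ by $\epsilon^*$ in its estimates.

**Lemma 6.** *Suppose that decoding ends with $y_u\ge\eta_0$ for some $u$ at least $2R$ positions before the truncated end, if there is one. Relabel the first such position as $0$. Then, for some $\phi\in\mathcal F_0$ and a deterministic $\rho=o(1)$,*

$$|y_u-\phi_u|\le\rho\ \text{ for }|u|\le1/\rho,\qquad y_u\le\phi_u+\rho\ \text{ for }u\le R+l.$$

*Proof.* Up to the truncated end, $y\le F(y)+C\Delta$. By Lemma 1, every pointwise limit of such profiles belongs to $\mathcal F_0$, which gives the first claim.

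Next, iterate $\max_{u\le k}y_u\le\bar F(\max_{u\le k+l}y_u)+C\Delta$. Starting from the bound $1$, we get $y_u\le\bar y+o(1)$ for $u\le R+l$. Starting from the bound $\eta_0$, we get $y_u\le Ce^{-c|u|}+C\Delta$ for $u<0$. Together with the first claim, these give the second. ∎

To control small stopping sets, let $Z_a$ be the event that some set of VNs in $[a,a+R]$ has three properties: it meets position $a$, it has at most $\eta N$ members at each position, and no CN in $[a,a+R]$ has exactly one neighbor in it.

**Lemma 7.** *For every $\gamma>0$ there is $\eta>0$ such that $\Pr(Z_a)=O(N^{2-l+\gamma})$.*

*Proof.* Let the set have $s_i$ members at position $i$. The CNs at position $a$ force $s_a\ge2$. Put $\psi(s)=s\ln(N/s)$ and $\Psi_k=\sum_{i\le k}\psi(s_i)$, and fix $\gamma_1>0$. Since $1\le\Psi_a\le\Psi_{a+R}\le(R+1)N$, some $k\in[a,a+R-l]$ satisfies $\Psi_{k+l}\le(1+\gamma_1)\Psi_k$. Discard all positions beyond $k+l$.

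Given $k$ and $(s_i)$, there are at most $\exp(\Psi_{k+l}+\sum s_i)$ sets. The $t=\sum_{i\sim u}s_i$ edges at position $u$ must occupy at most $j=\lfloor t/2\rfloor$ CNs. This has probability at most

$$\binom Mj(j/M)^t\le e^{-\psi(t)/2+Ct}\le\exp\Big(-\tfrac12\sum_{i\sim u}\psi(s_i)+C't\Big).$$

Each VN position $i\le k$ occurs in $l$ of these independent constraints. Also, $\sum s_i\le\Psi_{k+l}/\ln(1/\eta)$. The expected number of sets is thus at most $e^{-b\Psi_{k+l}}$, where

$$b=\frac{l}{2(1+\gamma_1)}-1-\frac{C}{\ln(1/\eta)}.$$

For small $\eta$ and $j=1,2$, we have $\sum_{j\le s\le\eta N}e^{-b\psi(s)}=O(N^{-jb})$. Summing over $k$ and $(s_i)$ gives $O(RN^{-2b})(1+O(N^{-b}))^R$. Finally, $2b$ can be made arbitrarily close to $l-2$. ∎

We fix a small $\gamma$ and the corresponding $\eta$, and take $\eta_0\le\eta/2$. By (12), $V_i>\eta N$ then implies $y_i\ge\eta_0$. If there are finitely many fronts up to shifts, we also choose $\eta_0$ different from all their entries. Then $\mathcal F_0$ contains exactly one front from each shift class.

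## VI. Stall Rate of a Single Wave

### A. The Martingale of a Front

Fix $\phi\in\mathcal F_0$ and a small $\vartheta$. It will be either a constant or $\vartheta_N=\exp(-(\ln N)^{1/3})$. Let

$$W=\{u:\ \phi_u\ge\vartheta,\ u\le\ln(1/\vartheta)\},$$

and let $W^+$ extend $W$ by $2l$ positions on each side. By (7), $|W^+|=O(\ln(1/\vartheta))$, and $\phi\ge\vartheta^C$ on and near $W^+$. By Lemma 2, the sum of $\dot\phi_u$ over the positions outside $W$ or within $2l$ of its ends is $O(\vartheta^c)$.

When $W^+$ consists of used positions, define

$$\beta_i=\sum_{k\sim i,\,k\in W}\frac{\dot\phi_k}{\phi_k},\qquad \pi_i=\prod_{k\sim i}\frac{\phi_k}{y_k},\qquad H_u=\sum_{j=2}^r\nu_j\,\xi_u^j\,\frac{T_{u,j}}{\Pi_{u,j}},$$

$$\mathcal M=\sum_i\beta_i\Big(\pi_iV_i-\frac{\epsilon}{\epsilon^*}Nv_i\Big)+\sum_{u\in W}\frac{\dot\xi_u}{\xi_u}\big(H_u-lNe_u\big).$$

While the erasures are being revealed one by one, $V_i$ stands for its conditional expectation. We stop $\mathcal M$ if $x_u<\xi_u/2$ or $y_u<\phi_u/2$ for some $u\in W^+$. By the proof of Lemma 5, $\mathcal M$ is a martingale started at zero. Its increments are $O(\vartheta^{-C})$.

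For $u\in W$, we measure the perturbation of density evolution by

$$\zeta_u=\big[y_u-g(x_u)\big]+\Big[g\Big(\frac{S_u}{lNy_u}\Big)-g(f_u(y))\Big].\tag{15}$$

By (11), $y_u\ge F_u(y)+\zeta_u$, with equality if $u$ is idle.

**Lemma 8.** *Suppose that $|y-\phi|\le\rho$ on $W^+$ at some time between rounds, where $\Delta\le\rho\le\vartheta^C$. With $\mathcal E=\vartheta^c+\rho\vartheta^{-C}$, at that time*

$$lN\sum_{u\in W}\dot\xi_u\zeta_u=\mathcal M-N\delta D_\phi+O(\mathcal EN\Delta),\qquad \langle\mathcal M\rangle=N\big(\sigma_\phi^2+O(\mathcal E)\big).$$

*This holds for every schedule.*

*Proof.* The first bracket in (15) equals $\sum_j\nu_j(T_{u,j}-M(r)_jx_u^j)/(lNx_u)$. Up to $O(\Delta^2\vartheta^{-C})$, the second equals

$$\frac{g'(f_u(y))}{lNy_u}\sum_{i\sim u}\Big(V_i-N\epsilon^*\prod_{k\sim i}y_k\Big).$$

All these centered counts are $O(N\Delta)$. Replacing their coefficients by those in $\mathcal M$ costs $O(N\Delta\rho\vartheta^{-C})$. The difference between $\epsilon^*$ and $\epsilon$ contributes $-N\delta\sum_i\beta_iv_i/\epsilon^*=-N\delta(D_\phi+O(\vartheta^c))$. This proves the first identity.

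For the second, write each conditional variance as a second moment minus a squared mean. We substitute (12), replace Riemann sums by integrals, and replace the current clocks by $(\xi,\phi)$ in the limits of integration. The total error is $O(N\rho\vartheta^{-C})$. In particular, $\pi_iV_i$ may be replaced by $Nv_i$ throughout. Away from the ends of $W$ we have $\beta_iv_i=\dot v_i$, and there are three contributions.

*1) Channel and second moments of C-steps.* The channel contributes $N\dot v_i^2(1-\epsilon^*)/\epsilon^*$ for position $i$. A C-step at $u\sim i$ contributes $\beta_i^2\pi_i^2V_i/n_u$ and increases $\pi_i$ by $\pi_i/(n_u-1)$. As $\pi_i$ runs from $v_i/\epsilon^*$ to $1$, these terms sum to $N\beta_i^2v_i(1-v_i/\epsilon^*)$. The total is $N\dot v_i^2(1/v_i-1)$.

*2) Second moments of V-steps.* Let $\chi_x(d)=\sum_j\nu_j(d)_j(\xi_u/x)^j$. A V-step hits a CN with $d$ unrevealed sockets with probability $dM_{u,d}/n_u$. Before compensation, it then removes $\chi_x(d)-\chi_x(d-1)$ from $H_u$, where $x=x_u$. Each V-step lowers $x$ by $x/n_u$. The second moments therefore sum to

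$$M\Big(\frac{\dot\xi_u}{\xi_u}\Big)^2\int_{\xi_u}^1\mathbb E\Big[B_x\big(\chi_x(B_x)-\chi_x(B_x-1)\big)^2\Big]\frac{\mathrm dx}{x},$$

where $B_x$ counts how many of $r$ independent uniform variables on $[0,1]$ lie below $x$.

As $x$ decreases, $\chi_x(B_x)$ is a martingale that jumps at rate $B_x/x$ and ends at $B_{\xi_u}\mathbf 1\{B_{\xi_u}\ge2\}$. The integral is thus the variance of this final value, namely $r[(r-1)\xi_u^2+\xi_u\phi_u-r\xi_u^2\phi_u^2]$. This gives the second term of (5).

*3) Squared means.* By (9), the mean amount removed by a C-step at $u$ is $N\sum_{i\sim u}\dot v_i/n_u=lN\dot e_u/n_u$. For a V-step it is

$$\frac{\dot\xi_u}{\xi_un_u}\sum_jj\,\nu_jM(r)_j\xi_u^j=\frac{lN\dot e_u}{n_u},$$

which is the same. Every step lowers $n_u$ by one, from $lN$ to $lNe_u$. The squared means thus sum to $lN\dot e_u^2(1/e_u-1)$, whatever the order of the steps.

Near the ends of $W$, the weights in $\mathcal M$ lie between zero and their untruncated values. By (10), these positions and the tails of (5) contribute $O(N\vartheta^c)$. ∎

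**Lemma 9.** *The following hold for large $N$.*

*(a) For every $\gamma_1>0$ there is a finite list of fronts in $\mathcal F_0$, each with a constant $\vartheta$, with the following property. In the situation of Lemma 6, one of them has $\mathcal M\ge N\delta D_\phi-\gamma_1N\Delta$ and $\langle\mathcal M\rangle\le N(\sigma_\phi^2+\gamma_1)$.*

*(b) If $\mathcal F_0$ is finite and $\vartheta=\vartheta_N$, the front of Lemma 6 has $\mathcal M\ge N\delta D_\phi-\vartheta^cN\Delta$ and*

$$|\langle\mathcal M\rangle-N\sigma_\phi^2|\le N\vartheta^c.\tag{16}$$

*(c) Let position $0$ be at distance at least $2R$ from both ends of a truncated chain, and let $\phi\in\mathcal F_0$ and $\vartheta=\vartheta_N$. As long as $y_0\ge\phi_0-\Delta$, we have $y\ge\phi-C\Delta$. If, in addition, $y_0\le\phi_0$ and all other used positions are idle, then $\mathcal M\le N\delta D_\phi+\vartheta^cN\Delta$ and (16) holds.*

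*Proof.* In (a) and (b), apply Lemma 4(a) with $\zeta=y-\tilde F(y)$. If $y$ is close to $\phi$ on $W^+$, it is positive there. Then $W^+$ consists of used positions, $\tilde F=F$ on $W$, and $\zeta$ agrees with (15). The positions outside $W$ contribute $O(\vartheta^c\Delta)$ to $\sum_u\dot\xi_u\zeta_u$.

(a) For each $\phi$, choose first $\vartheta$ and then $\rho$ so that, for profiles within $\rho$ of $\phi$, the errors in Lemmas 4 and 8 are within the stated tolerance. Since $\mu\ge0$, the two inequalities follow. Finitely many balls of radius $\rho/2$ cover $\mathcal F_0$, and Lemma 6 completes the argument.

(b) Lemma 4(a) gives $\mu(t)=O(\Delta)$, so $|t|\le N^{-c}$ by Lemma 3. Hence $y\le\phi+s$ on $|u|\le R/2$, with $s=N^{-c}\ge\Delta$. On $W^+$, the partial derivatives of $F_u$ in $y_{u\pm1}$ are at least $\vartheta^C$ when the other arguments equal $\phi$. Thus $y\le F(y)+C\Delta$ implies

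$$(\phi_{u\pm1}-y_{u\pm1})_+\le\vartheta^{-C}\big((\phi_u-y_u)_++s\big).\tag{17}$$

Iterating outward from position $0$ loses a factor $\vartheta^{-C|W^+|}=N^{o(1)}$. Lemma 8 therefore applies with $\rho=N^{-c+o(1)}$, and the claim follows.

(c) Let $s=C'\Delta$ with $C'$ large. Consider the first round after which $y_u<\phi_u-s\omega_u$ for some $u$. Then $u\ne0$ and $\phi_u>s$, so $\tilde F_u=F_u$. Only $y_u$ changed in this round, and $F_u$ does not depend on $y_u$. By (13) and (8),

$$y_u\ge\phi_u-s\omega_u+s-O(s^2)-C\Delta,$$

a contradiction. Hence $y\ge\phi-C\Delta$.

Under the additional assumptions, $|t|\le\Delta$. By (13), inequality (17) holds with $y-\phi$ in place of $\phi-y$. So Lemma 8 applies with $\rho=N^{-1/2+o(1)}$. Lemma 4(b) and $\mu(t)=O(t^2)$ complete the proof. ∎

We can now verify that $\sigma_\phi^2>0$. Take $\delta=C_1\Delta$. In the situation of Lemma 6, Lemma 5 gives $\zeta_u\le C\Delta$ for $|u|\le R$ and $\zeta_0\le C\Delta-c\delta$, with $c,C$ independent of $C_1$. For large $C_1$, this contradicts Lemma 4(a) along a subsequence on which the fronts converge. So that situation does not occur.

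Now decode a truncated chain, but start no round at position $0$ once $y_0\le\phi_0$. Since the decoder cannot end with $y_0>\phi_0\ge\eta_0$, it reaches the state in Lemma 9(c). By (16), $\sigma_\phi^2$ is at least its channel part:

$$\sigma_\phi^2\ge\frac{1-\epsilon^*}{\epsilon^*}\sum_i\dot v_i^2>0.\tag{18}$$

By Lemmas 1 and 2, the maximum defining $\alpha$ is attained.

### B. Proof of Theorem 2

Let $z_\phi=\sqrt N\delta/\alpha_\phi$ and $z=\sqrt N\delta/\alpha$, so that $z^2\sim2\kappa\ln N$. Take $\gamma<l-2-\kappa$ in Lemma 7, and consider the truncated chain $[1,K+4R]$.

For $\vartheta=\vartheta_N$ and a given stopping time, we define a variable $U_\phi$ as follows. Run $\mathcal M/(\sigma_\phi\sqrt N)$ up to that time, stopping earlier if its variation reaches $1$. Then append independent steps $\pm N^{-1/2}$ until the variation reaches $1$. By (4),

$$\Pr(U_\phi>z_\phi\pm2/\ln N)=(1+o(1))Q(z_\phi).\tag{19}$$

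If (16) holds at the stopping time, the martingale $U_\phi-\mathcal M/(\sigma_\phi\sqrt N)$ has variation $O(\vartheta^c)$. By Freedman's inequality, it is then at most $1/\ln N$ in absolute value, outside a negligible event.

*Upper bounds.* Suppose that the residual set starts at a position $a\le K$. Unless $Z_a$ occurs, $V_i>\eta N$ for some $i\le K+R$. Lemma 6 then applies with its origin in $[1,K+R]$. Lemma 9(a), Freedman's inequality, and a union bound give

$$Kp\le O(KN^{2-l+\gamma})+O(K)N^{-\kappa+O(\gamma_1)}.$$

Hence $p\le N^{-\kappa+o(1)}$. If $\mathcal F_0$ is finite, use Lemma 9(b) and (19) instead, stopping at the end of decoding. This gives $Kp\le(1+o(1))(K+R)\sum_{\phi\in\mathcal F_0}Q(z_\phi)$.

*Lower bound in (a).* Center a front $\phi$ with $\alpha_\phi=\alpha$ at a position in $(2R,K]$, and relabel that position as $0$. Decode as far as possible without starting a round at $0$ when $y_0\le\phi_0$. We call this the *stage of $\phi$*, and define $U_\phi$ at its end. A round changes $y_0$ by $O(1/N)$, so $y_0\ge\phi_0-\Delta$ throughout.

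Suppose that $U_\phi>z_\phi+2/\ln N$. Outside a negligible event, Lemma 9(c) shows that the stage ends with $y_0>\phi_0$. All used positions are then idle, so decoding is over. Since $y\ge\phi-C\Delta$, we have $V_0>0$. Thus $Kp\ge(1-o(1))Q(z)$, which proves (a).

*Lower bound in (b).* List all fronts centered in $(2R,K]$ in decreasing order, and run their stages one after another. By Lemma 9(c) and the strict ordering, each stage starts with $y$ above its own front at the center. The previous argument therefore applies to every stage, and each event $\{U_\phi>z_\phi+2/\ln N\}$ implies failure. There are $O(K^2)$ pairs of fronts. By (19) and Bonferroni's inequality, it suffices to show that

$$\Pr(U_\phi+U_{\phi'}>2z)\le N^{-\kappa-c}\qquad(\phi\ne\phi').\tag{20}$$

First, $\dot v$ and $\dot v'$ are not proportional. Indeed, (9) gives

$$\sum_i\dot v_i=\sum_u\frac{\Lambda(\xi_u)}{1+\Lambda(\xi_u)}\sum_{i\sim u}\dot v_i.$$

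Since $\Lambda$ is strictly decreasing, one positive vector cannot satisfy this identity for two strictly ordered fronts.

Next, the channel alone contributes

$$\langle U_\phi-U_{\phi'}\rangle\ge\frac{1-\epsilon^*}{\epsilon^*}\sum_i\Big(\frac{\dot v_i}{\sigma_\phi}-\frac{\dot v_i'}{\sigma_{\phi'}}\Big)^2-o(1).$$

Here we used (18), which shows that stopping at variation $1$ removes only $o(1)$ of the channel part. The sum is bounded away from zero. For distant fronts this follows from exponential decay, and up to shifts only finitely many other pairs remain.

The parallelogram identity now gives $\langle U_\phi+U_{\phi'}\rangle\le4-c$, and Freedman's inequality gives (20). Together with Lemma 3, this proves (b). ∎

## VII. Decoding Process as Two Independent Waves

Assume (6). Let $E_a$ be the event that the residual set of the truncated chain $[a,a+4R]$ meets position $a$. It depends only on the erasures and matchings in $[a,a+4R]$. Let $E_b'$ and $Z_b'$ be the mirror images of $E_b$ and $Z_b$.

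If the residual set of a terminated chain has extreme positions $a\le b$, then $E_a$ and $E'_b$ occur. We show that stalls of the two waves rarely occur close together, and that distant stalls do cause a failure.

### A. Interaction of the Two Waves

**Lemma 10.** *The probability that the terminated chain $[a,a+K]$ ends with $V_i>\eta N$ for some $i$ is at most $N^{-2\kappa+o(1)}$.*

*Proof.* Apply Lemma 9(a) at the first position with $y_u\ge\eta_0$, and its mirror image at the last such position. By Lemma 6, the distance between these positions tends to infinity. The two windows have bounded size, so no step moves both martingales.

Normalize each martingale by its own $\sigma_\phi\sqrt N$. Their sum is at least $2z-O(\gamma_1)\sqrt{\ln N}$ and has variation at most $2+O(\gamma_1)$. By Freedman's inequality, this has probability at most $N^{-2\kappa+O(\gamma_1)}$. There are $O(K^2)$ choices of positions and fronts, and $\gamma_1$ is arbitrary. ∎

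**Lemma 11.** *Fix a small $\eta_1>0$. For each $a$ and $b$, the following hold outside a negligible event.*

*(a) If $b-a\ge K$ and both $E_a\setminus Z_a$ and $E'_b\setminus Z'_b$ occur, the terminated chain $[a,b]$ ends with $V_i\ge N(\bar v-C\eta_1)$ for all $i\in[a+2R,b-2R]$.*

*(b) If $b\ge a+4R$ and $E_a\setminus Z_a$ occurs, the residual set of the truncated chain $[a,b]$ meets position $a$.*

*Proof.* (a) Let $b'=b+l-1$. First perform all possible rounds in $[a,a+4R]$, and then all possible rounds in $[b'-4R,b']$. This decodes the two truncated chains that define $E_a$ and $E'_b$.

Since $Z_a$ fails, Lemma 6 applies within $[a,a+R]$. It provides $l$ consecutive positions to the left of $a+2R$ at which $y\ge\bar y-\eta_1$. There is a similar block to the right of $b'-2R$.

Let $I=[a+2R,b'-2R]$, and continue decoding until a pending half-edge appears outside $I$. Until then, the two blocks do not change. Moreover, $y\ge\bar y-\eta_1$ holds between them. Indeed, by (13), the first coordinate to violate this bound would satisfy $y_u\ge\bar F(\bar y-\eta_1)-C\Delta>\bar y-\eta_1$.

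A round at $u\in I$ removes a pending half-edge. By (12), it has a C-step with probability $2M_{u,2}/n_u=\Lambda(x_u)+o(1)$. A C-step creates at most $l-1$ pending half-edges, all within distance $l$. Now $(l-1)\Lambda(g^{-1}(\bar y))=\bar F'(\bar y)<1$, and $\Lambda$ is decreasing. For small $\eta_1$ and $c$, the weighted count

$$\sum_u(n_u-S_u)\,e^{-c\,\mathrm{dist}(u,\,\mathbb Z\setminus I)}$$

is therefore a nonnegative supermartingale, if we also stop it when Lemma 5 fails.

Its initial value is at most $N^Ce^{-2cR}$, so the event that it reaches $1$ is negligible. Otherwise, no pending half-edge ever appears outside $I$, and decoding ends with $y\ge\bar y-\eta_1$ on $I$. The claim follows from (12).

(b) Use the same argument with $I=[a+2R,\infty)$. No further round takes place to the left of $I$, so the VNs remaining at position $a$ stay alive. ∎

### B. Proof of Theorem 1

We may assume that $\gamma<l-2-\max(\kappa,\tau)$. Define

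$$X=\min\{a\ge1:E_a\text{ occurs}\},\qquad Y=\max\{b\le L:E'_b\text{ occurs}\},\qquad P_n=\Pr(X\le n).$$

*One wave.* If the residual set of the truncated chain $[1,n+4R]$ starts at $a\le n$, then $E_a$ occurs. Lemmas 7 and 11(b) give the converse up to the error floor, so

$$P_{\mathsf{tr}}(n)=P_n+O(nN^{2-l+\gamma}).\tag{21}$$

By Theorem 2(a), $P_K=(1+o(1))Kp\to0$.

Groups of events $E_a$ separated by gaps of length $4R$ are independent. Hence $P_K\ge1-(1-P_{4R})^{\lfloor K/(8R)\rfloor}$, which implies $P_{4R}=o(P_K)$. Divide $[1,n]$ into blocks of length $K$ separated by gaps of length $4R$, and put $j=n/(K+4R)$. Then

$$1-(1-P_K)^{\lfloor j\rfloor}\le P_n\le1-(1-P_K)^{\lceil j\rceil}+\lceil j\rceil P_{4R}.$$

Together with $P_n\le1$, this gives

$$P_n=(1+o(1))(1-e^{-np})\quad\text{uniformly for }n\ge K\ln N.\tag{22}$$

Equations (21) and (22) prove the formula for $P_{\mathsf{tr}}(L)$.

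*Two waves.* For $s\ge K$, the events $\{X=a\}$ and $\{Y\ge a+s\}$ depend on disjoint sets of positions. Also, $L+1-Y$ has the same law as $X$. With $X'$ an independent copy of $X$, we obtain the exact identity

$$\Pr(Y-X\ge s)=\Pr(X+X'\le L+1-s).\tag{23}$$

Estimate (22) holds for all real $n\ge0$ if we add an error $O(pK\ln N)$. Replace first $X'$ and then $X$ by an exponential variable of rate $p$. This costs a factor $1+o(1)$ and an additive error $O(pK\ln N\cdot\min(1,np))$. Since $G(np)\asymp\min(1,np)^2$,

$$\Pr(X+X'\le n)=(1+o(1))\,G(np)\quad\text{uniformly for }n\ge L/\ln N.\tag{24}$$

*Frame error rate.* Discard the events $Z_a$ and $Z'_a$ for $a\in[1,L]$, at a cost of $O(LN^{2-l+\gamma})$. If $Y-X\ge K$, Lemma 11(a) gives a nonempty residual set for the terminated chain $[X,Y]$. This set is contained in the residual set of $[1,L]$. By (23) and (24), such failures have probability $(1+o(1))G(\lambda)$.

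Any other failure leaves a residual set inside some interval $[a,a+K]$. By Lemma 10, these failures have total probability at most $LN^{-2\kappa+o(1)}=\lambda^2N^{o(1)}/L$. This is $o(G(\lambda))$ when $\lambda$ is bounded. When $\lambda\to\infty$, the lower bound already tends to $1$. Passing to subsequences proves the formula for $P_{\mathsf f}$.

*Bit error rate.* The residual set lies in $[X,Y]$. At the end of decoding, $\max y\le\bar F(\max y)+C\Delta$, so $V_i\le N(\bar v+o(1))$ for all $i$. Since $\eta_1$ is arbitrary in Lemma 11(a), the residual set has $(\bar v+o(1))N(Y-X)$ members when $Y-X\ge K$. The other failures contribute at most $KP_{\mathsf f}/L$ to the BER.

Sum (23) over $s$ and use (24). The terms with $L+1-s<L/\ln N$ are of smaller order, by monotonicity. We obtain

$$P_{\mathsf b}=(1+o(1))\,\bar v\int_0^1G(\lambda s)\,\mathrm ds+O(LN^{2-l+\gamma}).$$

The integral equals $1-2/\lambda+(1+2/\lambda)e^{-\lambda}$. ∎

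## VIII. Conclusion

We proved the two-wave scaling law for the FER and BER of the Olmos–Urbanke ensembles with $3\le d_{\mathsf v}<d_{\mathsf c}$, in the asymptotic regime (6) and up to the error floor. The Erlang distribution arises from the exact convolution (23), and the exponent of the stall rate is given by the critical fronts through (5). The result includes $d_{\mathsf v}=3$, for which the simulations in [10] show a gap at $L=50$.

The prefactor of the stall rate was obtained only when there are finitely many critical fronts up to shifts. A proof that $\epsilon^*\ne\epsilon_{\mathsf{MAP}}$ for all degrees would remove this condition. It would also be useful to describe the transition from the Ornstein–Uhlenbeck prefactor, which fits simulations at moderate $N$, to that of Theorem 2(b).
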